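# Every Fixed Kernel Is Polynomially Suboptimal under Data Quality Variance: OoD Lipschitz Regression in Dimension Four and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Out-of-Distribution (OoD) algorithms change the training loss and leave the regularizer alone. Yu et al. (2022) argued that the regularizer should instead follow the local density and noise level of the data. We prove that, for quadratic regularizers, dependence on the data is unavoidable. Consider Lipschitz regression on $[0,1]^d$ with $d\ge4$, and any kernel chosen before the training inputs are seen. For every large $n$ there are $n$ training inputs, a test distribution and a target such that every function in the span of the training features has squared error at least $n^{c(d)}$ times the minimax risk. The bound covers importance weighting, group-robust losses and invariance penalties, however they are tuned. Conversely, when the noise variances and the Lipschitz constant are known, an explicit quality-dependent gradient penalty with local averaging is minimax up to a factor depending only on $d$. This holds in every dimension, for all training inputs and all test distributions. The lower bound is false for $d=1$, and dimensions two and three remain open.

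## 1 Introduction

Training data pooled from several domains are dense and clean in some regions, and sparse or noisy in others. A test domain may concentrate on any of these regions. An algorithm can respond to this *data quality variance* in two ways. It can change the loss, as importance weighting, GroupDRO (Sagawa et al. 2020) and invariant risk minimization (IRM; Arjovsky et al. 2019) do. Or it can change the regularizer, as Cao et al. (2021) and Yu et al. (2022) do with a gradient penalty whose strength varies between samples.

Yu et al. combine the two responses and find experimentally that the second is needed. Their theory treats one-dimensional inputs with analytic densities. This leaves two questions. Could a well-chosen fixed regularizer, with a well-tuned loss, make quality-dependent regularization unnecessary? And is any quality-dependent gradient penalty optimal beyond dimension one?

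There are reasons to expect that a fixed regularizer suffices. For uniformly distributed inputs, a fixed Sobolev kernel attains the minimax rate for Lipschitz targets in every dimension (Fischer and Steinwart 2020). Kernel ridge regression is also minimax over its own function space under covariate shift with a bounded likelihood ratio (Ma, Pathak, and Wainwright 2023).

This paper makes three contributions. (i) For $d\ge4$, we show that every fixed kernel loses a power of the sample size on some pair of training and test domains, whatever loss is used. We assume no smoothness, stationarity or spectral decay. (ii) We derive this from a geometric statement about kernel interpolation: no kernel keeps the interpolation error comparable to the distance from the data on all subsets of a fine grid. (iii) For known noise variances, we give an explicit Lipschitz regularization scheme that is minimax up to a constant for every such pair, in every dimension.

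## 2 Preliminaries

**OoD Generalization.** Let $\mathcal X=[0,1]^d$. We pool the training domains into samples
$$y_i=f_*(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The inputs $x_i\in\mathcal X$ are arbitrary and may repeat. The noises are independent and centered, with variances $\sigma_i^2>0$. As in the analysis of Yu et al., all domains share $f_*$ and differ in their inputs and noise levels.

A test domain is a probability measure $Q$ on $\mathcal X$, and
$$\mathcal R_Q(\hat f,f_*)=\mathbb E\int(\hat f-f_*)^2\,dQ .$$
Let $\mathcal F$ be the class of 1-Lipschitz functions. The minimax risk $\mathcal R_Q^*$ is $\inf_{\hat f}\sup_{f_*\in\mathcal F}\mathcal R_Q(\hat f,f_*)$ under Gaussian noise, where $\hat f$ may depend on $Q$. We write $\|f\|_{C^m}=\max_{0\le j\le m}\sup_{\mathcal X}|\nabla^jf|$. For $m\ge1$, the unit ball of this norm lies in $\mathcal F$.

**IRM and fixed penalties.** A fixed quadratic penalty is the squared norm $\|f\|_K^2$ in the Hilbert space of a positive semidefinite kernel $K$. Consider any objective
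$$\Psi\big(f(x_1),\dots,f(x_n)\big)+\lambda\|f\|_K^2,\qquad \lambda>0. \tag{1}$$
Both $\Psi$ and $\lambda$ may depend on all the data and on $Q$. Weighted empirical risks and the GroupDRO loss have this form. So does the IRM loss $\sum_e\{R^e(f)+\eta_e[\partial_wR^e(wf)|_{w=1}]^2\}$, where $R^e$ is the empirical risk of domain $e$. By the representer theorem (Schölkopf, Herbrich, and Smola 2001), every minimizer of (1) lies in
$$\mathcal S_K=\operatorname{span}\{K(x_1,\cdot),\dots,K(x_n,\cdot)\}.$$
Gradient descent on $\Psi$, started from zero in a model with fixed features, also stays in $\mathcal S_K$.

**Data quality.** Define the *quality radius* $h(x)>0$, for $x\in\mathbb R^d$, by
$$\sum_{i=1}^n\sigma_i^{-2}\big(h(x)-|x-x_i|\big)_+^2=1. \tag{2}$$
It is large where the data are sparse or noisy. By the triangle inequality, $h$ is 1-Lipschitz. It is a heteroskedastic form of the local rate of Gaïffas (2009) and of Schmidt-Hieber and Zamolodtchikov (2024).

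## 3 Our Results

| Symbol | Description |
|---|---|
| $f_*$, $\hat f$ | The target and its estimate |
| $\mathcal R_Q$, $\mathcal R^*_Q$ | Risk and minimax risk on test domain $Q$ |
| $h(x)$ | The quality radius (2) |
| $\rho(x)$ | The weight of the gradient penalty |
| $\mathcal S_K$ | The span of the training features |
| $I_E$ | Kernel interpolation from a finite set $E$ |
| $c$, $C$ | Positive constants depending only on $d$, which may change between lines |

*Table 1: Notation.*

### 3.1 Relationship Among Risk, Data Quality and a Fixed Penalty

**Theorem 1 (Every fixed kernel fails).** *Let $d\ge4$, and let $m$ be an integer with $1\le m<d/3$. There are $c>0$ and $n_0$, depending only on $d$, with the following property. For every $n\ge n_0$ and every positive semidefinite kernel $K$ on $\mathcal X$, there are inputs $x_1,\dots,x_n$, a finitely supported test domain $Q$ and a target with $\|f_*\|_{C^m}\le1$ such that, with all $\sigma_i=1$,*
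$$\inf_{g\in\mathcal S_K}\int(g-f_*)^2\,dQ\ \ge\ n^{c}\int h^2\,dQ .$$

By Theorem 2 below, $\int h^2dQ$ has the order of $\mathcal R_Q^*$. The kernel may depend on $n$. Since the bound holds for every element of $\mathcal S_K$, it applies even when (1) is tuned by an oracle that knows $f_*$. The noise level is constant, so variation in the density alone causes the failure.

Theorem 1 follows from a deterministic statement. Let $G=\{0,1/N,\dots,1\}^d$, and let $K$ be strictly positive definite on $G$. For nonempty $E\subset G$, let $I_Ef$ be the element of $\operatorname{span}\{K(z,\cdot):z\in E\}$ that agrees with $f$ on $E$.

**Proposition 1.** *Let $m$ be an integer with $1\le m<d/3$, and let $M\ge2$. Suppose that*
$$|I_Ef(x)-f(x)|\le M\,\|f\|_{C^m}\operatorname{dist}(x,E) \tag{3}$$
*for all nonempty $E\subset G$, all $x\in G$ and all $f\in C^m(\mathcal X)$. Then $N\le M^{C_1}$, where $C_1$ depends only on $d$.*

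For comparison, the nearest-neighbor rule satisfies the bound in (3) with $M=1$ on every grid.

The proof plays small training sets against large ones. Applied to sets of at most three points, (3) forces the functions $K(x,\cdot)$ to be Lipschitz, and forces nearby inputs to have more similar features than distant ones. A topological argument then shows that a few such functions already resolve $d$ independent directions down to fine scales.

We next take a random combination $w$ of these functions, and place the data in the thin slab where $|w|\le\varepsilon$. Under (3), the interpolant of $w$ from the slab is small everywhere, and therefore has small norm. A second-moment computation shows that functions of such small norm cannot follow the sign of $w$ across a random slab. Appendix A gives the details.

Informally, a kernel that behaves well on small sets reads a large-scale slope off tiny differences across a slab. A small oscillation in the target is then extrapolated into a large error.

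### 3.2 Optimal Lipschitz Regularization

For $d\ge2$, a gradient penalty with locally bounded weight does not control values at single points. We therefore average locally. Let $B_x$ be the ball with center $x$ and radius $h(x)/4$, and let $Sg(x)=\operatorname{avg}_{B_x}g$. Define
$$\mathcal L(g)=\sum_{i=1}^n\sigma_i^{-2}\operatorname{avg}_{B_{x_i}}(y_i-g)^2+\int_{\mathbb R^d}\rho\,|\nabla g|^2,\qquad \rho=h^{-d}. \tag{4}$$
Let $\hat g$ minimize $\mathcal L$ over $H^1_{\rm loc}(\mathbb R^d)$, and put $\hat f=S\hat g$.

**Theorem 2 (A quality-dependent penalty succeeds).** *Let $d\ge1$. For all inputs and all known variances $\sigma_i^2>0$, the minimizer $\hat g$ exists and is unique, and*
$$\mathbb E\big(\hat f(x)-f_*(x)\big)^2\le C\,h(x)^2\qquad\text{for all }x\in\mathcal X,\ f_*\in\mathcal F .$$
*For every test domain $Q$,*
$$c\int h^2dQ\ \le\ \mathcal R_Q^*\ \le\ C\int h^2dQ .$$
*Moreover, $\hat f\in\mathcal S_{K_h}$ for a kernel $K_h$ that depends only on the inputs and the variances.*

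The estimator does not use $Q$. It is therefore also minimax, up to a factor $C$, for the worst-case risk over any family of test domains.

The last assertion shows that the two theorems differ only in the order of the quantifiers. Every training set has an optimal kernel, but for $d\ge4$ every kernel has a bad training set.

The proof, in Appendix B, rests on a Hardy inequality for the weight $h^{-d}$. The estimate $\hat f(x)$ is an average of the labels. The inequality bounds its variance, and shows that it puts weight $O((h(x)/R)^{1+\delta})$ beyond distance $R$, for some $\delta>0$.

**Discussions on Implementation.** The method has three steps: solve the scalar equation (2), minimize the quadratic loss (4), and average the result over $B_x$. The data term is a squared loss with randomly perturbed inputs. Another known Lipschitz constant is handled by rescaling the labels.

To interpret $\rho$, suppose that domain $e$ has $N_e$ samples, input density $r_e$ and noise variance $\sigma_e^2$. Put $\pi=\sum_eN_er_e/\sigma_e^2$. Where $\pi$ describes the data well at scale $h$, (2) gives $h\asymp\pi^{-1/(d+2)}$. The penalty per unit of data weight is then $\rho/\pi\asymp\pi^{-2/(d+2)}$.

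### 3.3 Further Discussions

**Random inputs.** The proof of Theorem 1 produces a finite set $E$, and uses only that the inputs lie in $E$ and visit each of its points often enough. By a Chernoff bound, the conclusion holds with probability tending to one for inputs drawn independently and uniformly from $E$.

**Low dimensions.** For $d=1$, take $K(x,x')=1+\min(x,x')$. Its interpolant is linear between inputs, constant after the last input, and proportional to $1+x$ before the first. If $\|f_*\|_{C^1}\le1$, its error at $x$ is at most twice the distance to the nearest input, hence at most $2h(x)$. So Theorem 1 is false in the dimension analyzed by Yu et al. We do not know whether it holds for $d=2$ or $d=3$.

**Scope.** The exponent $c$ that our proof gives is small. The theorem does not cover kernels selected from the data, including tuned bandwidths and learned features. Nor does it cover objectives that evaluate $f$ away from the training inputs.

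## 4 Related Work

Quality-dependent penalties appear in the splines of Wang, Du, and Shen (2013), and in Cao et al. (2021) and Yu et al. (2022). Their analyses are one-dimensional and asymptotic. Green, Balakrishnan, and Tibshirani (2021) study Laplacian penalties in several dimensions for regular densities. Calder and Slepčev (2020) use singular weights to make such penalties well posed at labeled points.

Rates of the type $h(x)$ are familiar, and local averaging attains them. Versions of these rates appear in Gaïffas (2009), Pathak, Ma, and Wainwright (2022), and Zamolodtchikov (2026). The closest result to Theorem 2 is that of Schmidt-Hieber and Zamolodtchikov (2024). They prove local optimality of Lipschitz-constrained least squares on the line, for locally doubling input distributions. Theorem 2 treats a penalized loss, in every dimension and with no condition on the inputs.

Byrd and Lipton (2019) and Zhai et al. (2023) show that reweighting can have little effect in overparameterized models. The latter work also uses the span of the training features. Lower bounds for all kernels usually rest on a dimension count: no subspace of small dimension approximates many orthogonal targets (Warmuth and Vishwanathan 2005; Kamath, Montasser, and Srebro 2020). Such a count cannot give Theorem 1, because $\mathcal S_{K_h}$ also has dimension at most $n$ and is optimal. We know of no earlier lower bound separating all fixed kernels from linear estimators under covariate shift.

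Suitable kernels have bounded Lebesgue constants on quasi-uniform sets (Hangelbroek, Narcowich, and Ward 2010). Proposition 1 concerns arbitrary sets. Our use of thin slabs was suggested by the sensitivity of higher-order elliptic problems to oscillating boundaries (Arrieta and Lamberti 2017).

## 5 Conclusion

In dimension four and above, no loss on the training predictions makes a fixed quadratic penalty optimal for Lipschitz regression on all training and test domains. With known noise levels, the penalty weight $h^{-d}$ and local averaging achieve this optimality in every dimension. It remains to settle dimensions two and three, and to determine how many data-dependent parameters an optimal penalty needs.

## References

Agmon, S. 1982. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton.

Arjovsky, M.; Bottou, L.; Gulrajani, I.; and Lopez-Paz, D. 2019. Invariant risk minimization. arXiv:1907.02893.

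Arrieta, J. M.; and Lamberti, P. D. 2017. Higher order elliptic operators on variable domains. *J. Differential Equations*.

Byrd, J.; and Lipton, Z. 2019. What is the effect of importance weighting in deep learning? *ICML*.

Calder, J.; and Slepčev, D. 2020. Properly-weighted graph Laplacian for semi-supervised learning. *Appl. Math. Optim.*

Cao, K.; Chen, Y.; Lu, J.; Arechiga, N.; Gaidon, A.; and Ma, T. 2021. Heteroskedastic and imbalanced deep learning with adaptive regularization. *ICLR*.

Fischer, S.; and Steinwart, I. 2020. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*.

Gaïffas, S. 2009. Uniform estimation of a signal based on inhomogeneous data. *Statistica Sinica*.

Gilbarg, D.; and Trudinger, N. 2001. *Elliptic Partial Differential Equations of Second Order*. Springer.

Green, A.; Balakrishnan, S.; and Tibshirani, R. 2021. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.

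Hangelbroek, T.; Narcowich, F.; and Ward, J. 2010. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*

Kamath, P.; Montasser, O.; and Srebro, N. 2020. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.

Kulpa, W. 1997. The Poincaré–Miranda theorem. *Amer. Math. Monthly*.

Ma, C.; Pathak, R.; and Wainwright, M. 2023. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*

Pathak, R.; Ma, C.; and Wainwright, M. 2022. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*.

Sagawa, S.; Koh, P. W.; Hashimoto, T.; and Liang, P. 2020. Distributionally robust neural networks for group shifts. *ICLR*.

Schmidt-Hieber, J.; and Zamolodtchikov, P. 2024. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*. arXiv:2204.05003.

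Schölkopf, B.; Herbrich, R.; and Smola, A. 2001. A generalized representer theorem. *COLT*.

Wang, X.; Du, P.; and Shen, J. 2013. Smoothing splines with varying smoothing parameter. *Biometrika*.

Warmuth, M.; and Vishwanathan, S. V. N. 2005. Leaving the span. *COLT*.

Yu, R.; Zhu, H.; Li, K.; Hong, L.; Zhang, R.; Ye, N.; Huang, S.-L.; and He, X. 2022. Regularization penalty optimization for addressing data quality variance in OoD algorithms. *AAAI*. arXiv:2206.05749.

Zamolodtchikov, P. 2026. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

Zhai, R.; Dan, C.; Kolter, Z.; and Ravikumar, P. 2023. Understanding why generalized reweighting does not improve over ERM. *ICLR*.

## Appendix A: Proofs of Proposition 1 and Theorem 1

Disjoint smooth bumps give the following fact.

**(Bump)** *Any values in $[-1,1]$ on an $r$-separated subset of $\mathcal X$, with $r\le1$, are attained by some $f$ with $\|f\|_{C^m}\le C_0r^{-m}$, where $C_0$ depends only on $d$.*

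In A.1–A.3 we assume (3). Call a positive number *moderate* if it lies in $[M^{-C},M^C]$. Since $M\ge2$, constants depending only on $d$ are moderate. We may assume that $N$ exceeds any given moderate number, since otherwise Proposition 1 holds.

Let $\phi(x)=K(x,\cdot)$, in the Hilbert space of functions on $G$ with $\langle g,\phi(x)\rangle=g(x)$ and norm $\|\cdot\|$. Then $I_E$ is the orthogonal projection onto the span of $\phi(E)$. If $I_E\phi(x)=\sum_{z\in E}u_z\phi(z)$, then $I_Ef(x)=\sum_{z\in E} u_zf(z)$.

### A.1 Consequences of small training sets

**Lemma 1.** *Let $x,x'\in G$ and $0<s\le\min(1,|x-x'|)$. If $g\in\operatorname{span}\{\phi(x),\phi(x')\}$ and $|g(x)|,|g(x')|\le1$, then $g$ is $CM^2s^{-2}$-Lipschitz on $G$.*

*Proof.* Choose an affine $f_0$ that agrees with $g$ at $x$ and $x'$, with $\|f_0\|_{C^m}\le C/s$. Fix $z\in G$ and let $r=\operatorname{dist}(z,\{x,x'\})$. By (3), $|g(z)-f_0(z)|\le CMr/s$.

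If $r=0$, put $f=f_0$. Otherwise put
$$f(y)=f_0(y)+\big(g(z)-f_0(z)\big)\frac{(y-x)\cdot(z-x)}{|z-x|^2}\,\frac{(y-x')\cdot(z-x')}{|z-x'|^2}.$$
Since $|z-x||z-x'|\ge rs/2$, we have $\|f\|_{C^m}\le CM/s^2$. Also $g=I_{\{x,x',z\}}f$. A second use of (3) gives $|g(y)-g(z)|\le(M+1)\|f\|_{C^m}|y-z|$ for every $y\in G$. ∎

Choose a multiple $\kappa$ of $1/N$ between $1/(20M\sqrt d)$ and $1/(10M\sqrt d)$. Put $\Omega=[0,\kappa]^d$ and $G'=G\cap\Omega$. Applying (3) with $E=\{x\}$ and $f=1$ gives $K(x,y)/K(x,x)\in[0.9,1.1]$ for $x,y\in G'$. Hence $K(y,y)\le\frac{11}9K(0,0)$ on $G'$.

For $y\in G'$ define
$$\omega(y)=\frac{K(0,y)}{K(0,0)}\in[0.9,1.1],\qquad W(y)=\frac{\phi(y)}{\omega(y)}-\phi(0).$$
Then $W(y)\perp\phi(0)$, $W(0)=0$ and $\|W(y)\|^2\le K(0,0)$. Multiplying $K$ by a positive constant does not change $I_E$. We may therefore assume
$$\max_{G'}\|W\|=1,\qquad\text{so that}\quad K(0,0)\ge1.$$

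**Lemma 2.** *There is a moderate $L\ge2$ such that, for all $x,y,y',z\in G'$,*
$$|\langle W(x),W(y)-W(z)\rangle|\le L|y-z|, \tag{5}$$
$$L|y-z|\le|y-y'|\quad\Longrightarrow\quad\|W(y)-W(z)\|\le4\|W(y)-W(y')\|. \tag{6}$$

*Proof.* Let $x,x'\in G'$ with $|x-x'|\ge\kappa/2$, and put $g=W(x)-W(x')$. This function lies in the span of $\phi(x)$ and $\phi(x')$. On $G'$ we have $g(y)=\omega(y)\langle g,W(y)\rangle$, so $|g|\le3$ there.

By Lemma 1, both $g$ and $\omega$ have moderate Lipschitz constants on $G'$. So does $g/\omega=\langle g,W(\cdot)\rangle$. For any $x\in G'$, some nonzero vertex $x'$ of $\Omega$ has $|x-x'|\ge\kappa/2$. Writing $W(x)=[W(x)-W(x')]+[W(x')-W(0)]$ proves (5).

For (6), let $v(y|z)$ be the squared distance from $\phi(y)$ to the line spanned by $\phi(z)$. With $p=W(y)-W(z)$,
$$v(y|z)=\omega(y)^2\Big(\|p\|^2-\frac{\langle p,W(z)\rangle^2}{K(0,0)+\|W(z)\|^2}\Big)\in\big[\,0.4\|p\|^2,\ 1.21\|p\|^2\,\big]. \tag{7}$$

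Assume $0<L|y-z|\le|y-y'|$, the case $y=z$ being trivial. Write $\phi(y)=u\phi(z)+u'\phi(y')+r$, with $r$ orthogonal to $\phi(z)$ and $\phi(y')$. We apply (3) with $E=\{z,y'\}$.

The function $f=1$ gives $|u+u'-1|\le0.1$. The function $f(x)=(x-z)\cdot(y'-z)/|y'-z|$ gives
$$|u'|\le\frac{(1+M\sqrt d)|y-z|}{|y'-z|}\le\frac{1+M\sqrt d}{L-1}\le0.1,$$
after enlarging $L$. Thus $u\ge0.8$, and
$$v(y|y')=u^2v(z|y')+\|r\|^2\ge0.64\,v(z|y').$$
By (7), $\|W(z)-W(y')\|\le3\|W(y)-W(y')\|$. The triangle inequality gives (6). ∎

Using (5) with $x=y$ and with $x=z$ also gives
$$\|W(y)-W(z)\|^2\le2L|y-z|. \tag{8}$$

### A.2 A few kernel functions resolve $d$ directions

**Lemma 3.** *There are a set $F\subset G'$ of moderate size $k$ and a moderate $\Lambda\ge1$ with the following property. Let*
$$\psi(y)=\big(\langle W(x),W(y)\rangle\big)_{x\in F}\in[-1,1]^k.$$
*For every positive integer $q\le N/\Lambda$ there are points $y_a\in G'$, indexed by $a\in\{1,\dots,q\}^d$, such that for $a\ne a'$,*
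$$|\psi(y_a)-\psi(y_{a'})|\ge\frac{|a-a'|}{\Lambda q},\qquad |y_a-y_{a'}|\ge\frac1{\Lambda q}.$$

*Proof.* **Step 1: a box.** Choose $b\in G'$ with $\|W(b)\|=1$, and let $t(y)=\langle W(b),W(y)\rangle$. By (5), we may extend $t$ to an $L$-Lipschitz function on $\Omega$.

We have $t(0)=0$ and $t(b)=1$. Move from $0$ to $b$ one coordinate at a time. Some step, from $p$ to $p'$, increases $t$ by at least $1/d$. Relabel the coordinates so that this step changes the first.

Let $\beta=\min\{\kappa,1/(4d^{3/2}L)\}$. Choose a box
$$\Pi=[p_1,p_1']\times\prod_{i=2}^d[\alpha_i,\alpha_i+\beta]\subset\Omega$$
containing $p$ and $p'$. Let $\Pi_i^-$ and $\Pi_i^+$ be its lower and upper faces in direction $i$. Put $t_-=t(p)+1/(4d)$ and $t_+=t_-+1/(2d)$. Then $t\le t_-$ on $\Pi_1^-$ and $t\ge t_+$ on $\Pi_1^+$.

**Step 2: a range of levels on which $W$ separates points.** Partition $G'$ into a moderate number $k_0$ of cells of diameter at most $\beta/(2L)$. Put $\tau=1/(8dk_0)$. Call a cell *flat* if its image under $W$ has diameter at most $\tau$.

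Divide $[t_-,t_+]$ into $4k_0$ closed intervals of length $\tau$. The image of a flat cell under $t$ has diameter at most $\tau$, so it meets at most three of them. Some interval $J$ therefore meets no such image.

Let $y,y'\in G'$ satisfy $t(y)\in J$ and $|y-y'|\ge\beta/2$. The cell of $y$ is not flat, so it contains a point $z$ with $\|W(y)-W(z)\|\ge\tau/2$. By (6),
$$\|W(y)-W(y')\|\ge\tau/8. \tag{9}$$

**Step 3: the set $F$.** By (8), there is a set $F\subset G'$ of moderate size, containing $b$, such that $W(F)$ is a $\tau/32$-net of $W(G')$.

For $y,y'$ as in (9), choose $x,x'\in F$ whose images are within $\tau/32$ of $W(y)$ and $W(y')$. With $\Delta=W(y)-W(y')$,
$$\langle W(x)-W(x'),\Delta\rangle\ge\|\Delta\|^2-\tfrac\tau{16}\|\Delta\|\ge\tau^2/128 .$$
Hence $|\psi(y)-\psi(y')|\ge\tau^2/256$.

Extend each coordinate of $\psi$ to an $L$-Lipschitz function on $\Omega$, with $\psi_b=t$. Rounding a point to $G'$ moves it by at most $\sqrt d/N$, and changes $\psi$ by at most $\sqrt{kd}\,L/N$. Let $t_0$ be the center of $J$, and put $\delta_0=\tau^2/512$. Once $N$ exceeds a suitable moderate number, rounding shows that for $i\ge2$,
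$$y\in\Pi_i^+,\quad |t(y)-t_0|\le\tau/4\quad\Longrightarrow\quad\operatorname{dist}\big(\psi(y),\psi(\Pi_i^-)\big)\ge\delta_0. \tag{10}$$

**Step 4: topology.** We use distances to faces as coordinates, as in the classical proof of Besicovitch's volume inequality. Define $\Theta:\mathbb R^k\to\mathbb R^d$ by
$$\Theta_1(\zeta)=\zeta_b-t_0,\qquad\Theta_i(\zeta)=\operatorname{dist}(\zeta,\psi(\Pi_i^-))\quad(i\ge2).$$
This map is $\sqrt d$-Lipschitz. For $\theta\in[0,\delta_0]^d$, define on $\Pi$
$$\Phi_1(y)=t(y)-t_0-\theta_1,\qquad\Phi_i(y)=\Theta_i(\psi(y))-\theta_i+|\Phi_1(y)|\,\frac{y_i-\alpha_i}{\beta}\quad(i\ge2).$$

We claim that $\Phi_i\le0$ on $\Pi_i^-$ and $\Phi_i\ge0$ on $\Pi_i^+$. For $i=1$ this follows from Step 1, since $t_0+\theta_1\in J$. For $i\ge2$ we have $\Phi_i=-\theta_i$ on $\Pi_i^-$. On $\Pi_i^+$, either (10) applies or $|\Phi_1|\ge\tau/4-\delta_0\ge\delta_0$. In both cases $\Phi_i\ge0$.

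The Poincaré–Miranda theorem (Kulpa 1997) states that a continuous map with these signs on the faces of a box has a zero. At such a zero, $\Theta(\psi(y))=\theta$.

Take $\theta=\delta_0a/q$, and round the resulting point to $y_a\in G'$. Then
$$|\psi(y_a)-\psi(y_{a'})|\ge\frac{\delta_0|a-a'|}{q\sqrt d}-\frac{2\sqrt{kd}\,L}{N}.$$
This gives the first claim, for a sufficiently large moderate $\Lambda$. The second follows, after enlarging $\Lambda$, because $\psi$ is $\sqrt kL$-Lipschitz. ∎

### A.3 A random slab: proof of Proposition 1

Take $q=\lfloor N/\Lambda\rfloor$, the points $y_a$ of Lemma 3, and $\varepsilon=q^{-d/3}$. By (Bump) and (3), every nonempty $E\subset\{y_a\}$ and every function $w$ on $G$ satisfy
$$\max_G|I_Ew|\le A\max_E|w|,\qquad A=C_0(1+M\sqrt d)(\Lambda q)^m. \tag{11}$$
We will prove that
$$A\varepsilon\ge\frac{c}{k^2\Lambda^3}. \tag{12}$$
This gives $q^{d/3-m}\le M^C$. Since $d/3-m\ge1/3$, it follows that $N\le M^{C_1}$. In proving (12), we may assume $A\varepsilon\le1$.

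Let $\xi\sim N(0,I_k)$ and $s\in\mathbb R$. Define
$$w=\sum_{x\in F}\xi_xW(x)-s\frac{\phi(0)}{K(0,0)},\qquad T_a=\xi\cdot\psi(y_a)-s,\qquad E=\{y_a:|T_a|\le\varepsilon\}.$$
Then $w(y_a)=\omega(y_a)T_a$. Put $g=I_Ew$, with $g=0$ if $E$ is empty.

**The interpolant has small norm.** The set $E$ is empty unless $|s|\le1+\|\xi\|_1$. By (11), $|g|\le2A\varepsilon$ on $G$. Since $g$ is an orthogonal projection of $w$,
$$\|g\|^2=\langle g,w\rangle=\sum_{x\in F}\xi_x\Big(\frac{g(x)}{\omega(x)}-g(0)\Big)-\frac{s\,g(0)}{K(0,0)}\le C(1+\|\xi\|_1)A\varepsilon.$$
Also $g(0)^2\le4A\varepsilon$. Therefore
$$\mathbb E\int_{\mathbb R}\big(g(0)^2+\|g\|^2\big)\,ds\le Ck^2A\varepsilon. \tag{13}$$

**The interpolant follows the sign of $w$.** Let $\chi(u)=\operatorname{sign}(u)\mathbf 1\{|u|\le1\}$ and $\ell_a=\chi(T_a/\varepsilon)$. For $y_a\in E$,
$$T_a=g(y_a)/\omega(y_a)=g(0)+\langle g,W(y_a)\rangle.$$
By Cauchy–Schwarz,
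$$\sum_a\ell_aT_a\le\big(g(0)^2+\|g\|^2\big)^{1/2}V^{1/2},\qquad V=\Big(\sum_a\ell_a\Big)^2+\Big\|\sum_a\ell_aW(y_a)\Big\|^2 .$$
For every $\xi$ and $a$ we have $\int\ell_aT_a\,ds=\varepsilon^2$. Integrate the last inequality, and use Cauchy–Schwarz and (13). This gives
$$q^{2d}\varepsilon^4\le Ck^2A\varepsilon\cdot\mathbb E\int V\,ds. \tag{14}$$

**The signs cancel.** Let $\Gamma(u)=\int\chi(v)\chi(v+u)\,dv$. This function is supported in $[-2,2]$, is bounded by 2 in absolute value, and has integral zero. For $a\ne a'$, put $\gamma=|\psi(y_a)-\psi(y_{a'})|$. Since $T_a-T_{a'}\sim N(0,\gamma^2)$,
$$\mathbb E\int\ell_a\ell_{a'}\,ds=\frac{\varepsilon^2}{\gamma\sqrt{2\pi}}\int\Gamma(u)\Big(e^{-\varepsilon^2u^2/(2\gamma^2)}-1\Big)du .$$
The absolute value of this expression is at most $C\varepsilon(\varepsilon/\gamma)^3$. For $a=a'$, the left side equals $2\varepsilon$.

We have $|1+\langle W(y_a),W(y_{a'})\rangle|\le2$. Since $d\ge4$, we also have $\sum_{a'\ne a}|a-a'|^{-3}\le Cq^{d-3}$. Lemma 3 and the identity $\varepsilon^3q^d=1$ now give
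$$\mathbb E\int V\,ds\le C\varepsilon q^d\big(1+(\varepsilon\Lambda q)^3q^{d-3}\big)\le C\Lambda^3\varepsilon q^d .$$
Substituting in (14) gives $1=\varepsilon^3q^d\le Ck^2\Lambda^3A\varepsilon$, which is (12). ∎

### A.4 Proof of Theorem 1

Set
$$N=\lfloor n^{1/(3d)}\rfloor,\qquad M=N^{1/(2C_1)},\qquad\eta=(2|G|/n)^{1/2},\qquad\vartheta=(C_0N^m)^{-1}.$$
For large $n$ we have $M\ge2$ and $\eta\le1/N$. Since $2m+2d<8d/3$, we also have
$$\frac{\vartheta^2}{\eta^2|G|}\ge c\,n^{1/9}. \tag{15}$$

Given a nonempty $E\subset G$, we distribute the $n$ inputs as evenly as possible over $E$. Each point then occurs at least $n/(2|G|)$ times, so $h\le\eta$ on $E$. By Proposition 1, one of two cases holds.

**Case 1: $K$ is singular on $G$.** Take $E=G$ and $Q$ uniform on $G$. Let $u\ne0$ be a null vector of the Gram matrix. Then $\sum_zu_zg(z)=0$ for all $g\in\mathcal S_K$.

By (Bump), some $f_*$ with $\|f_*\|_{C^m}\le1$ has $f_*(z)=\vartheta\operatorname{sign}(u_z)$ on $G$. Every $g\in\mathcal S_K$ then has $\max_G|g-f_*|\ge\vartheta$. So $\int(g-f_*)^2dQ\ge\vartheta^2/|G|$, while $\int h^2dQ\le\eta^2$. Now (15) gives the claim.

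**Case 2: (3) fails for some $E$ and $x$.** Put $\delta=\operatorname{dist}(x,E)\ge1/N$, and write $I_Ef(x)=\sum_{z\in E}u_zf(z)$. Then
$$B:=\sup_{\|f\|_{C^m}\le1}|I_Ef(x)-f(x)|>M\delta .$$
By (Bump), also $B\ge\vartheta\|u\|_1$. Choose $f_*$ in the unit ball that attains at least $B/2$.

Every $g\in\mathcal S_K$ satisfies $g(x)=\sum_zu_zg(z)$. With $r=g-f_*$, we obtain
$$B/2\le|r(x)|+\|u\|_1\max_E|r| .$$
Hence $|r(x)|\ge M\delta/4$ or $\max_E|r|\ge\vartheta/4$.

Let $\tilde Q$ put mass $\delta^{-2}$ at $x$, and mass $(\eta^2|E|)^{-1}$ at each point of $E$. Since $h(x)\le\delta+\eta\le2\delta$, we have $\int h^2d\tilde Q\le5$. On the other hand,
$$\int r^2\,d\tilde Q\ge\frac1{16}\min\Big\{M^2,\frac{\vartheta^2}{\eta^2|G|}\Big\}.$$
By (15) and the choice of $M$, the right side grows as a positive power of $n$. Normalizing $\tilde Q$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

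Write $h_i=h(x_i)$ and $B_i=B_{x_i}$. Let $\nu=\sum_i\sigma_i^{-2}\operatorname{Unif}(B_i)$. On the space
$$\mathcal V=\Big\{g\in H^1_{\rm loc}(\mathbb R^d):\int h^{-d}|\nabla g|^2<\infty\Big\},$$
which contains the constants, define
$$\mathcal D(g,g')=\int gg'\,d\nu+\int h^{-d}\nabla g\cdot\nabla g',\qquad\mathcal D(g)=\mathcal D(g,g).$$

### B.1 A Hardy inequality

**Lemma 4.** *There is $C_H$, depending only on $d$, such that $\int h^{-d-2}g^2\le C_H\,\mathcal D(g)$ for all $g\in\mathcal V$.*

*Proof.* Fix $x$, and put $r=h(x)$ and $U=B(x,2r)$. Let $g_U$ be the average of $g$ over $U$. If $|x_i-x|<r$, then $h_i\le2r$ and $B_i\subset U$.

We use the potential estimate
$$|g(y)-g_U|\le C\int_U|\nabla g(z)|\,|y-z|^{1-d}dz,$$
valid for almost every $y\in U$ (Gilbarg and Trudinger 2001, Lemma 7.16). Averaging it over $y\in B_i$ gives
$$|Sg(x_i)-g_U|\le C\int_U|\nabla g|\,\lambda_i^{1-d},\qquad\lambda_i(z)=|z-x_i|+h_i\ge h(z).$$
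Since $\int_U\lambda_i^{1-d}\le Cr$, Cauchy–Schwarz yields
$$|Sg(x_i)-g_U|^2\le Cr\int_Uh^{1-d}|\nabla g|^2 .$$
The same bound holds for $\operatorname{avg}_U(g-g_U)^2$, by the Poincaré inequality and the fact that $h\le3r$ on $U$.

By (2), the numbers $p_i=\sigma_i^{-2}(r-|x-x_i|)_+^2$ sum to one. Since $h$ is 1-Lipschitz, they satisfy $p_i\le\sigma_i^{-2}rh_i$. As $h\ge\frac34h_i$ on $B_i$, it follows that
$$\sum_ip_i\,Sg(x_i)^2\le Cr\int_Uhg^2d\nu.$$
Combine these three bounds, and write $d\mu=g^2d\nu+h^{-d}|\nabla g|^2dz$. We obtain
$$\operatorname{avg}_{B(x,2h(x))}g^2\le Ch(x)\int_{B(x,2h(x))}h\,d\mu .$$

Multiply by $h(x)^{-d-2}$, integrate over $x$, and exchange the order of integration. On the left, restricting to $x\in B_z$ gives at least $c\int h^{-d-2}g^2$.

On the right, $|x-z|<2h(x)$ implies $h(x)\ge(|x-z|+h(z))/5$. So the integral of $h(x)^{-d-1}$ over such $x$ is at most $C/h(z)$. The right side is thus at most $C\mu(\mathbb R^d)=C\mathcal D(g)$. ∎

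It follows that $(\mathcal V,\mathcal D)$ is a Hilbert space, and that
$$Sg(x)^2\le Ch(x)^2\,\mathcal D(g). \tag{16}$$

We also have a maximum principle: if $\mathcal D(v,g)\ge0$ for all $g\ge0$, then $v\ge0$. Indeed, taking $g=v_-$ gives $-\mathcal D(v_-)\ge0$.

### B.2 The upper bound

Up to an additive constant, $\mathcal L(g)=\mathcal D(g)-2\sum_i\sigma_i^{-2}y_iSg(x_i)$. So $\hat g$ exists and is unique.

By (16), there is $k_x\in\mathcal V$ with $\mathcal D(k_x,g)=Sg(x)$ for all $g$, and $\mathcal D(k_x)\le Ch(x)^2$. The kernel $K_h(x,x')=\mathcal D(k_x,k_{x'})$ is positive semidefinite, and
$$\hat f(x)=\sum_ia_iy_i,\qquad a_i=\sigma_i^{-2}Sk_x(x_i)=\sigma_i^{-2}K_h(x_i,x).$$
Thus $\hat f\in\mathcal S_{K_h}$. The maximum principle gives $k_x\ge0$. Testing with $g=1$ gives $\sum_ia_i=\int k_x\,d\nu=1$.

**Variance.** By Jensen's inequality,
$$\sum_ia_i^2\sigma_i^2\le\int k_x^2\,d\nu\le\mathcal D(k_x)\le Ch(x)^2.$$

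**Bias.** For $z\in B_i$ we have $|x_i-x|\le\frac43|z-x|+\frac13h(x)$. The absolute bias is therefore at most
$$\sum_ia_i|x_i-x|\le\tfrac13h(x)+\tfrac43\int|z-x|\,k_x(z)\,d\nu(z).$$
This is at most $Ch(x)$ once we show that, for some $\delta=\delta(d)>0$ and all $R\ge h(x)$,
$$\int_{|z-x|>R}k_x\,d\nu\le C\big(h(x)/R\big)^{1+\delta}. \tag{17}$$

We use a weighted energy estimate in the manner of Agmon (1982). Define $u\in\mathcal V$ by $\mathcal D(u,g)=\int_{|z-x|>R}g\,d\nu$ for all $g$. The maximum principle, applied to $u$ and to $1-u$, gives $0\le u\le1$. The left side of (17) equals $Su(x)$.

Fix $0<\delta\le1/4$ with $4\delta^2C_H\le1/2$, and put
$$\varphi(z)=\Big(1-\frac{|z-x|}R\Big)_+,\qquad\lambda(z)=|z-x|+h(x),\qquad\zeta=\varphi^{1+d/2}\lambda^{-\delta}.$$
Since $\zeta$ vanishes outside $B(x,R)$, we have $\mathcal D(u,\zeta^2u)=0$. Expanding the gradients gives
$$\mathcal D(\zeta u)=\int h^{-d}u^2|\nabla\zeta|^2.$$

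Because $\lambda\ge h$, on $B(x,R)$ we have
$$|\nabla\zeta|\le\zeta\Big(\frac\delta h+\frac{1+d/2}{R\varphi}\Big).$$
Where the first term is the larger, $h^{-d}|\nabla\zeta|^2\le4\delta^2h^{-d-2}\zeta^2$. Elsewhere $1/h\le C/(R\varphi)$, and so
$$h^{-d}|\nabla\zeta|^2\le C(R\varphi)^{-d-2}\zeta^2=CR^{-d-2}\lambda^{-2\delta}.$$
Lemma 4 and the bound $0\le u\le1$ now give
$$\mathcal D(\zeta u)\le\tfrac12\mathcal D(\zeta u)+CR^{-2-2\delta}.$$

On $B_x$ we have $\zeta\ge c\,h(x)^{-\delta}$. By (16),
$$Su(x)\le Ch(x)^\delta S(\zeta u)(x)\le C\big(h(x)/R\big)^{1+\delta}.$$
This proves (17), and with it both upper bounds in Theorem 2.

### B.3 The lower bound

This is the standard Assouad argument. Choose a maximal family of disjoint balls $B(z_j,r_j/10)$, with $z_j\in\mathcal X$ and $r_j=h(z_j)$. The family is finite. Since $h$ is 1-Lipschitz, the balls $B(z_j,r_j/4)$ cover $\mathcal X$.

If two of the balls $B(z_j,r_j/2)$ meet, their radii differ by a factor of at most 3. By comparing volumes, each meets at most $C$ others. So these balls split into at most $C$ classes, each consisting of disjoint balls.

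Fix a class. Let $b_j(z)=(r_j/2-|z-z_j|)_+$, and take $f_*=\sum_j\pm b_j$ over that class, with independent uniform signs. Then $f_*\in\mathcal F$.

By (2), $\sum_i\sigma_i^{-2}b_j(x_i)^2\le1$. Flipping one sign therefore moves the standardized Gaussian mean vector by at most 2. So no test recovers that sign with error probability below $\mathbb P(N(0,1)>1)$, even when the other signs are known. Consequently every estimator has Bayes squared error at least $c\,b_j(z)^2$ at each $z\in\mathcal X\cap B(z_j,r_j/2)$.

On $B(z_j,r_j/4)$ we have $b_j\ge h/5$. Integrating against $Q$ and choosing the class with the largest contribution gives $\mathcal R_Q^*\ge c\int h^2dQ$. ∎
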